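# The Exact Order of the Gap Between Restricted p- and q-Isometry for Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery guarantees for perturbed Schatten $p$-minimization have been stated under the restricted $p$-isometry property ($p$-RIP) in place of the classical RIP. We determine how much weaker this hypothesis is when the measurements may be preconditioned. For real $n\times n$ matrices of rank $r$, $M$ measurements and $0<p<q\le2$, we find the worst-case growth of the restricted condition number in passing from exponent $p$ to exponent $q$. The result is sharp up to dimension-free factors whenever $n/r$ and $M/(nr)$ exceed a constant. The growth is bounded for $q<1$, of order $\log(n/r)$ for $q=1$, and an explicit power for $q>1$. The upper bound requires only a reweighting of the measurements. The lower bound holds against every linear preconditioner, and it is attained by perturbing a classical restricted isometry by an arbitrarily small fixed amount in the restricted $\ell_p$ norm.

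**Keywords:** Low-Rank Matrix Recovery, Restricted $p$-Isometry Property, Operator Perturbation, Preconditioning, Change of Density

## 1. Introduction

Low-rank matrix recovery arises in tomography, imaging and system identification. One seeks a matrix $X\in\mathbb R^{n\times n}$ of small rank from

$$b=\mathcal A(X)=\big(\langle B_1,X\rangle,\dots,\langle B_M,X\rangle\big)^T, \tag{1}$$

where $\langle B,X\rangle=\operatorname{tr}(X^TB)$. In the fully perturbed model, which goes back to Herman and Strohmer [2], one has only noisy data $\hat b$ and a perturbed operator $\hat{\mathcal A}=\mathcal A+\Phi$. For $0<p\le1$, Schatten $p$-minimization solves

$$\min_X\ \sum_i\sigma_i(X)^p\quad\text{s.t.}\quad\|\hat{\mathcal A}(X)-\hat b\|_2\le\hat\epsilon. \tag{2}$$

Huang et al. [3] analyzed (2) under the classical RIP. Sun, Wang and Zhu [1] used instead the following property from [4] [5], measured $\Phi$ in a restricted $\ell_p$ norm, and presented the outcome as an improvement on RIP conditions.

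**Definition 1.1.** For $0<p\le2$, the restricted $p$-isometry constant $\delta_{p,r}(\mathcal A)$ is the least $\delta\ge0$ such that

$$(1-\delta)\|X\|_F^p\le\|\mathcal A(X)\|_p^p\le(1+\delta)\|X\|_F^p\qquad\text{whenever }\operatorname{rank}X\le r.$$

The classical RIP is the case $p=2$.

We ask how large the improvement can be. Rank-one projections are known to be well suited to $\ell_1$ and $\ell_p$ isometry conditions and poorly suited to the classical one [6] [7]. Dirksen, Lecué and Rauhut [8] showed gaps between restricted isometry and recovery for random matrices. These results concern the operator as given. However, $\mathcal A$ can be replaced by $D\mathcal A$ for any matrix $D$ without new measurements, so a fair comparison must allow every $D$.

This viewpoint is taken from Cahill, Chen and Wang [9], whose work is the closest to ours. They showed that, for sparse vectors, the null space property does not imply the classical RIP at the recovery threshold, even after row operations. To our knowledge, restricted isometry properties with different exponents have not been compared in this sense.

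The following table gives the worst-case factor lost in the restricted condition number when exponent $p$ is converted into exponent $q>p$. It holds up to constants for $n\ge Cr$ and $M\ge Cnr$.

| Exponents | Factor lost |
|---|---|
| $p<q<1$ | $1$ |
| $p<q=1$ | $\log(en/r)$ |
| $p\le1<q\le2$ | $(n/r)^{1-1/q}$ |
| $1<p<q\le2$ | $\min\{M,\ n^p,\ (n/r)^{p/(2-p)}\}^{1/p-1/q}$ |

For comparison, the inequality between $\ell_p^M$ and $\ell_q^M$, used with $q=2$ in [1, Lemma 3.3], loses $M^{1/p-1/q}$.

## 2. Symbols and Main Results

Let $\Sigma_r=\{X:\operatorname{rank}X\le r,\ \|X\|_F=1\}$. The restricted norm used in [1] and the restricted condition number are

$$\|\mathcal A\|_p^{(r)}=\max_{X\in\Sigma_r}\|\mathcal A(X)\|_p,\qquad \kappa_{p,r}(\mathcal A)=\frac{\|\mathcal A\|_p^{(r)}}{\min_{X\in\Sigma_r}\|\mathcal A(X)\|_p},$$

with $\kappa_{p,r}=\infty$ if the minimum is zero. Optimizing the scale gives

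$$1-\inf_{\lambda>0}\delta_{p,r}(\lambda\mathcal A)=\frac{2}{\kappa_{p,r}(\mathcal A)^p+1}. \tag{3}$$

A finite $\kappa_{p,r}$ forces $M\ge nr$, since $\mathcal A$ must be injective on the matrices supported on $r$ fixed rows. For $0<p<q\le2$, put

$$s=\max\{p,1\},\qquad \Lambda=\min\{M,\ n^s,\ (n/r)^{s/(2-s)}\},\qquad
\Psi_{p,q}=\begin{cases}1,&q<1,\\ \log(en/r),&q=1,\\ \Lambda^{1/s-1/q},&q>1.\end{cases}$$

If $M\ge nr$, then $\Lambda\ge n/r$, with equality for $p\le1$.

**Theorem 2.1 (lower bound).** Let $0<p<q\le2$, $0<\epsilon<1$ and $k\in\mathbb N$. There is $C=C(p,q,\epsilon,k)$ such that, whenever $n\ge Cr$ and $M\ge Cnr$, there are linear operators $\mathcal A,\Phi:\mathbb R^{n\times n}\to\mathbb R^M$ with the following properties, where $\hat{\mathcal A}=\mathcal A+\Phi$.

1) $\kappa_{u,kr}(\mathcal A)\le1+\epsilon$ for each $u\in\{p,q,2\}$.

2) $\|\Phi\|_p^{(kr)}\le\epsilon\|\mathcal A\|_p^{(kr)}$ and $\kappa_{p,kr}(\hat{\mathcal A})\le1+\epsilon$.

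3) For every real matrix $D$ with $M$ columns and any number of rows,

$$\kappa_{q,r}(D\hat{\mathcal A})\ge C^{-1}\Psi_{p,q}.$$

**Theorem 2.2 (matching upper bound).** Let $0<p<q\le2$ and $1\le r\le n$. For every linear $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^M$ with $\kappa_{p,r}(\mathcal A)<\infty$, there is a positive diagonal matrix $D$ such that

$$\kappa_{q,r}(D\mathcal A)\le C(p,q)\,\Psi_{p,q}\,\kappa_{p,r}(\mathcal A).$$

Through (3), the two theorems give the following statement in the setting of [1].

**Corollary 2.3.** Let $0<p\le1$, $0<\delta<1$ and $k\in\mathbb N$. There is $C=C(p,\delta,k)$ such that the following holds for $n\ge Cr$ and $M\ge Cnr$.

1) Some $\hat{\mathcal A}$ with $\delta_{p,kr}(\hat{\mathcal A})\le\delta$ satisfies $\delta_{2,r}(D\hat{\mathcal A})\ge1-Cr/n$ for all $D$. Conversely, every $\hat{\mathcal A}$ with $\delta_{p,r}(\hat{\mathcal A})\le\delta$ satisfies $\delta_{2,r}(D\hat{\mathcal A})\le1-C^{-1}r/n$ for some diagonal $D$.

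2) If $p<1$, both statements also hold with $\delta_{1,r}$ in place of $\delta_{2,r}$ and $1/\log(en/r)$ in place of $r/n$.

For $k=3$ and small $\delta$, Schatten $p$-minimization recovers every matrix of rank at most $r$ from its exact measurements under these operators [7, Theorem 2.6]. Nevertheless, under any preconditioner their classical isometry constants of order at least $r$ are $1-o(1)$ or larger as $n/r\to\infty$.

## 3. Proof of Key Results

The letters $c,C$ denote positive constants independent of $n,r,M$. In Lemmas 3.1–3.3 and 3.5 they depend only on $p$. We write $g$ for a standard Gaussian variable and $\gamma_u=(\mathbb E|g|^u)^{1/u}$. For a function $f$ on a finite set, $|f|_u$ is its $L_u$ (quasi-)norm under the uniform probability measure.

Besides Gaussian concentration and the Hoeffding and Bernstein inequalities [10], we use the following known facts.

- **(F1)** On Gaussian polynomials of degree at most two, all $L_u$ (quasi-)norms with $0<u<\infty$ are equivalent, with constants depending only on the exponents [11].
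- **(F2)** If $G$ is a standard Gaussian matrix with $m$ rows and $V$ is fixed, then $\mathbb E\|GV\|_{op}\le C(\sqrt m\|V\|_{op}+\|V\|_F)$. This is Chevet's inequality [10].
- **(F3)** For $0<\tau<1$, the set $\Sigma_R$ contains a $\tau$-net with at most $(9/\tau)^{(2n+1)R}$ points [12].
- **(F4)** An $L\times L$ matrix $T$ with $\|T\|_{op}\le1$ has at least $\lfloor\|T\|_F^2/4\rfloor$ columns whose Gram matrix is $\succeq\frac{\|T\|_F^2}{4L}I$. This is restricted invertibility, in the form of [13].
- **(F5)** If $\xi_1,\dots,\xi_T$ are i.i.d., centered and bounded by $a$, then $T^{-1/2}\sum_t\xi_t$ is within Wasserstein-1 distance $Ca/\sqrt T$ of the centered Gaussian with the same variance [14].
- **(F6)** Let $f=\sum_la_le^{il\theta}$ be a trigonometric polynomial, with norms taken for $d\theta/2\pi$. Kolmogorov's inequality gives $\|\sum_{l\ge0}a_le^{il\theta}\|_p\le C_p\|f\|_1$ for $p<1$. If $a_l=0$ for all $l<0$, Hardy's inequality gives $\sum_{l\ge0}|a_l|/(l+1)\le\pi\|f\|_1$ [15].

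We need five lemmas. The first three serve Theorem 2.2 and adapt classical factorization arguments to the set $\Sigma_r$. As far as we recall, the case $r=1$ of Lemma 3.1 is due to Kalton; see [16] for background. Lemma 3.2 is a change of density in the manner of Maurey [17]. Lemma 3.3 follows Pisier's proof [18] of Nikishin's theorem.

In these three lemmas we assume that $\|\mathcal A\|_p^{(r)}=1$ and that no $B_i$ is zero. Put $N(X)=\max\{\|X\|_F,\|X\|_*/\sqrt r\}$. This norm equals $1$ on $\Sigma_r$.

**Lemma 3.1.** For $0<p<2$ and every $X$,

$$\|\mathcal A(X)\|_p\le CN(X)\le C\sqrt{n/r}\,\|X\|_F.$$

*Proof.* Let $X=U\Delta V^T$ be a singular value decomposition, let $G$ be an $n\times r$ standard Gaussian matrix, and set $W=r^{-1}U\Delta^{1/2}GG^T\Delta^{1/2}V^T$. Then $\operatorname{rank}W\le r$, $\mathbb EW=X$, and

$$\mathbb E\|W\|_F^2=\|X\|_F^2+\frac{\|X\|_*^2+\|X\|_F^2}{r}\le3N(X)^2.$$

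By (F1), $|\langle B_i,X\rangle|^p\le C\,\mathbb E|\langle B_i,W\rangle|^p$. Summing over $i$ gives $\|\mathcal A(X)\|_p^p\le C\,\mathbb E\|W\|_F^p\le CN(X)^p$. ∎

**Lemma 3.2.** For $0<p<2$, there is a strictly positive probability vector $w$ such that, for all $X\in\Sigma_r$,

$$\Big(\sum_iw_i^{1-2/p}\langle B_i,X\rangle^2\Big)^{1/2}\le C\min\Big\{\sqrt{n/r},\ \min\{M,n^p\}^{1/p-1/2}\Big\}. \tag{4}$$

*Proof.* Let $x$ maximize $\sum_ix_i^{p/2}$ over the compact convex hull of the vectors $(\langle B_i,X\rangle^2)_i$ with $X\in\Sigma_r$, and let $F$ be the maximum. The hull contains a strictly positive vector and $t^{p/2}$ has infinite slope at zero, so all $x_i>0$. The first-order condition is

$$\sum_ix_i^{p/2-1}\langle B_i,X\rangle^2\le F\qquad(X\in\Sigma_r).$$

With $w_i=x_i^{p/2}/F$, the left side of (4) is therefore at most $F^{1/p}$.

Write $x_i=\sum_l\lambda_l\langle B_i,X_l\rangle^2$ as a convex combination with $X_l\in\Sigma_r$. Let $Z=\sum_l\sqrt{\lambda_l}\,g_lX_l$ with independent standard Gaussians $g_l$. Since $\mathbb E\|Z\|_F^2=1$, Lemma 3.1 gives

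$$F=\gamma_p^{-p}\,\mathbb E\|\mathcal A(Z)\|_p^p\le C(n/r)^{p/2}.$$

For the other bound, put $m_i=\max_{X\in\Sigma_r}|\langle B_i,X\rangle|$ and $t_i=\sum_l\lambda_l|\langle B_i,X_l\rangle|^p$. Then $x_i\le m_i^{2-p}t_i$ and $\sum_it_i\le1$. Hölder's inequality yields $F\le(\sum_im_i^p)^{1-p/2}$.

Since $m_i\le1$, we have $\sum_im_i^p\le M$. For independent standard Gaussian vectors $\xi,\zeta\in\mathbb R^n$, (F1) also gives

$$\sum_im_i^p\le\sum_i\|B_i\|_F^p\le C\,\mathbb E\|\mathcal A(\xi\zeta^T)\|_p^p\le C\,\mathbb E\|\xi\zeta^T\|_F^p\le Cn^p.\qquad∎$$

**Lemma 3.3.** For $0<p<1$, there are a probability vector $v$ and a number $0<K\le C$ such that

$$\sum_i\big(t^p|\langle B_i,X\rangle|^p-Kv_i\big)_+\le Kt\qquad(X\in\Sigma_r,\ t>0). \tag{5}$$

*Proof.* Let $K$ be the least constant such that every finite family of matrices satisfies

$$\sum_i\max_l|\langle B_i,X_l\rangle|^p\le K\Big(\sum_lN(X_l)\Big)^p. \tag{6}$$

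For independent random signs and real numbers $a_l$, we have $\max_l|a_l|^p\le2\,\mathbb E|\sum_l\pm a_l|^p$. Hence Lemma 3.1 gives $K\le C$.

At most $M$ members of a family are needed to attain the maxima in (6). By compactness, equality holds for some family with $\sum_lN(X_l)=1$. Set $v_i=K^{-1}\max_l|\langle B_i,X_l\rangle|^p$. Appending $tX$ to this family gives

$$\sum_i\max\{Kv_i,\ t^p|\langle B_i,X\rangle|^p\}\le K(1+t)^p\le K(1+t).$$

Subtracting $K=\sum_iKv_i$ proves (5). ∎

The remaining two lemmas serve Theorem 2.1. The first places a prescribed subspace in the kernel of a slightly perturbed restricted isometry. From now on, $R=kr$.

**Lemma 3.4.** There are $\eta\in(0,1)$ and $C$, depending only on $p,q,\epsilon$, with the following property. Let $\Omega$ be a finite set with the uniform measure, and let $S,\phi:\mathbb R^{n\times n}\to\mathbb R^\Omega$ and $Q:\mathbb R^{n\times n}\to\mathbb R^{n\times n}$ be linear. Suppose that, for all $X\in\Sigma_R$ and $u\in\{p,q,2\}$,

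$$\Big|\mathbb E_\omega\mathbb E_g\big|S(X)(\omega)+\|QX\|_F\,g\big|^u-\gamma_u^u\Big|\le\eta, \tag{7}$$

$$|\phi(X)|_p\le\eta. \tag{8}$$

If $M\ge\max\{|\Omega|,CnR\}$, then there are $\mathcal A,\Phi$ satisfying assertions 1) and 2) of Theorem 2.1, with

$$\ker Q\cap\ker(S+\phi)\subset\ker\hat{\mathcal A}. \tag{9}$$

*Proof.* Let $M_0\ge M/2$ be the largest multiple of $|\Omega|$ not exceeding $M$. We construct $M_0$ measurements and set the others to zero. Let $\omega_1,\dots,\omega_{M_0}$ list each point of $\Omega$ equally often. With independent standard Gaussian matrices $G_i$, define

$$\mathcal A(X)_i=S(X)(\omega_i)+\langle G_i,QX\rangle,\qquad\Phi(X)_i=\phi(X)(\omega_i).$$

Then (9) holds.

Fix $X\in\Sigma_R$ and put $\sigma=\|QX\|_F$. By (7) with $u=2$, we have $\sigma\le\sqrt2$. We claim that, once $M_0$ exceeds a constant,

$$\mathbb P\Big(\big||\mathcal A(X)|_u^u-\gamma_u^u\big|>2\eta\Big)\le2e^{-cM_0},\qquad c=c(p,q,\eta). \tag{10}$$

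For $u<1$, this follows from (7) and the subgaussian Hoeffding inequality, because $\big||a+\sigma g|^u-|a|^u\big|\le1+2|g|$ for all real $a$. For $1\le u\le2$, the quantity $|\mathcal A(X)|_u$ is a $\sigma/\sqrt{M_0}$-Lipschitz function of a standard Gaussian vector. Its variance is at most $\sigma^2/M_0$, so its mean is within $\sigma/\sqrt{M_0}$ of $(\mathbb E|\mathcal A(X)|_u^u)^{1/u}$. Gaussian concentration and (7) then give (10).

By (F3) and a union bound, some realization avoids the events in (10) for all three exponents and all points of an $\eta$-net of $\Sigma_R$.

Put $u'=\min\{u,1\}$ and $\psi(X)=|\mathcal A(X)|_u^{u'}$, which is subadditive. If $X,X'\in\Sigma_R$ are within distance $\eta$, then $X-X'$ is a sum of two matrices of rank at most $R$ and norm at most $\eta$. Thus

$$|\psi(X)-\psi(X')|\le2\eta^{u'}\max_{\Sigma_R}\psi.$$

Applying this first at a maximizer and then at an arbitrary point shows that $|\mathcal A(X)|_u=\gamma_u+o(1)$ on $\Sigma_R$ as $\eta\to0$. The error is bounded in terms of $\eta,p,q$ alone. By (8) and the subadditivity of $|\cdot|_p^{\min\{p,1\}}$, also $|\hat{\mathcal A}(X)|_p=\gamma_p+o(1)$. A sufficiently small $\eta$ gives 1) and 2). ∎

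The last lemma supplies many well separated low-rank matrices against which every low-rank matrix has coefficients bounded in $\ell_s$.

**Lemma 3.5.** Let $1\le s<2$. There are $c,C>0$, depending only on $s$, such that whenever $m\ge r$ and

$$1\le L\le c\min\{m^s,(m/r)^{s/(2-s)}\},$$

there exist $Y_1,\dots,Y_L\in\mathbb R^{m\times m}$ of rank at most $r$ with $\|Y_j\|_F\le C$, with Gram matrix $\Gamma\succeq cI$, and with

$$\Big(\sum_j|\langle Y_j,X\rangle|^s\Big)^{1/s}\le C\|X\|_F\qquad(\operatorname{rank}X\le r). \tag{11}$$

*Proof.* For $s=1$, take $r^{-1/2}$ times disjoint coordinate projections of rank $r$. These matrices are orthonormal, and $\sum_j|\langle Y_j,X\rangle|\le\|X\|_*/\sqrt r$.

Let $1<s<2$ and $L_0=\lfloor\min\{m^s,(m/r)^{s/(2-s)}\}\rfloor$. By taking $c$ small, we may assume that $L_0$ is large. For $j\le L_0$, let $Y_j=r^{-1/2}U_jV_j^T$, where $U_j,V_j\in\mathbb R^{m\times r}$ have independent $N(0,1/m)$ entries.

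*The coefficient bound.* Fix $\nu$ indices and a sign for each. The signed sum of the corresponding $Y_j$ has the form $r^{-1/2}UV^T$, where $U,V\in\mathbb R^{m\times\nu r}$ have independent $N(0,1/m)$ entries. With $\Sigma_r$ taken in $\mathbb R^{m\times m}$, put

$$\mu=\max_{X\in\Sigma_r}r^{-1/2}\langle UV^T,X\rangle\le\|UV^T\|_{op}.$$

Given $V$, (F2) bounds the mean of $\mu$ by $C\|V\|_{op}$. Moreover, $\mu$ is a $\|V\|_{op}/\sqrt{mr}$-Lipschitz function of $\sqrt m\,U$. Apply Gaussian concentration to $\mu$, and (F2) with Gaussian concentration to $\|V\|_{op}$. With probability at least $1-2e^{-t^2/2}$,

$$\mu\le C\Big(1+\sqrt{\frac{\nu r}m}+\frac t{\sqrt m}\Big)\Big(1+\frac t{\sqrt{mr}}\Big).$$

Let $\ell_\nu=\log(eL_0/\nu)$ and $t^2=20\nu\ell_\nu$. There are at most $e^{2\nu\ell_\nu}$ choices of indices and signs. With probability at least $0.99$, all these choices, for all $\nu$, therefore satisfy

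$$\mu\le C\big(1+\sqrt{\nu\ell_\nu r/m}+\nu\ell_\nu/m\big).$$

On this event, for every $X\in\Sigma_r$, the $\nu$-th largest of the numbers $|\langle Y_j,X\rangle|$ is at most

$$C\Big(\frac1\nu+\sqrt{\frac{\ell_\nu r}{\nu m}}+\frac{\ell_\nu}m\Big).$$

Since $1<s<2$, we have $\sum_\nu\nu^{-s}\le C$, $\sum_\nu(\ell_\nu/\nu)^{s/2}\le CL_0^{1-s/2}$ and $\sum_\nu\ell_\nu^s\le CL_0$. The $\ell_s$ norm of the coefficients is thus at most

$$C\big(1+L_0^{1/s-1/2}\sqrt{r/m}+L_0^{1/s}/m\big)\le3C.$$

This proves (11). Taking $X=Y_j$ in (11) gives $\|Y_j\|_F\le C$.

*The Gram matrix.* Let $\Gamma_0$ be the Gram matrix of all $L_0$ matrices. We have $\mathbb E\|Y_j\|_F^2=1$, and $\mathbb E\|Y_j\|_F^4\le C$ by (F1) and Minkowski's inequality. Also $\mathbb E\langle Y_i,Y_j\rangle^2=m^{-2}\le1/L_0$ for $i\ne j$. By the Chebyshev and Markov inequalities, some realization in the event above has

$$\operatorname{tr}\Gamma_0\ge L_0/2,\qquad\operatorname{tr}\Gamma_0^2\le CL_0.$$

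For $\lambda\ge0$ and $a\ge1$, we have $\lambda\le a\min\{\lambda,1\}+\lambda^2/a$. Sum this over the eigenvalues of $\Gamma_0$, with $a$ a large constant. It follows that $T=\min\{\Gamma_0,1\}^{1/2}$, defined spectrally, satisfies $\|T\|_F^2\ge cL_0$. Since $\|T\|_{op}\le1$ and $T^2\preceq\Gamma_0$, (F4) gives a principal submatrix of $\Gamma_0$ of size at least $cL_0$ that is $\succeq cI$. Keep any $L$ of its indices. ∎

We can now prove the two theorems.

**Proof of Theorem 2.1.** Fix $\eta$ as in Lemma 3.4. If $q<1$, assertion 3) is automatic, and we apply the lemma with $|\Omega|=1$, $S=\phi=0$ and $Q=I$.

In the two remaining cases, let $\alpha$ and $\beta$ denote the minimum and maximum of $\|D\hat{\mathcal A}(X)\|_q$ over $\Sigma_r$. The only property of $D\hat{\mathcal A}$ that we use is that each of its measurement matrices $B$ is orthogonal to $\ker\hat{\mathcal A}$.

***Case $q>1$.*** Let $m=\lfloor n/2\rfloor$ and $L=\lfloor c\Lambda\rfloor$, with $c$ small enough that Lemma 3.5 applies and $L\le\min\{M,m^2\}$. Since $\Lambda\ge n/r$, we may assume that $L$ exceeds any prescribed constant.

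Place $Y_1,\dots,Y_L$ in the lower right $m\times m$ block. Let $E_1,\dots,E_d$ be distinct matrix units in the upper left $m\times m$ block, where $d=\lfloor c_1L\rfloor$ and $c_1>0$ is small. Put

$$y(X)=(\langle Y_j,X\rangle)_{j\le L},\qquad z(X)=(\langle E_l,X\rangle)_{l\le d}.$$

There is $A\in\mathbb R^{L\times d}$ such that, for every unit vector $(z,\sigma)\in\mathbb R^{d+1}$ and every $u\in\{p,q,2\}$,

$$\Big|\frac1L\sum_j\mathbb E_g|(Az)_j+\sigma g|^u-\gamma_u^u\Big|\le\frac\eta2. \tag{12}$$

Indeed, take $A$ standard Gaussian. The summands are independent, have mean $\gamma_u^u$, and lie in $[0,2+(Az)_j^2]$. By Bernstein's inequality, a deviation exceeding $\tau\in(0,1)$ has probability at most $2e^{-c\tau^2L}$. A $\tau$-net of the sphere has at most $(3/\tau)^{d+1}$ points. Choosing $\tau$ and then $c_1$ small, we obtain (12) by the subadditivity argument of Lemma 3.4. In particular, $\|A\|_{op}\le2\sqrt L$.

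Take $\Omega=\{1,\dots,L\}$ and

$$S(X)=Az(X),\qquad\phi(X)=\rho L^{1/s}y(X).$$

Split $X\in\Sigma_R$ into $k$ orthogonal pieces of rank at most $r$. By (11), $|\phi(X)|_p\le|\phi(X)|_s\le C\rho\sqrt k$. A small constant $\rho$ therefore gives (8).

Define $H=\rho^{-1}L^{-1/s}\Gamma^{-1}A$ and $W(z)=\sum_j(Hz)_jY_j$. Since $y(W(z))=\Gamma Hz$ and $\Gamma\succeq cI$,

$$\phi(W(z))=Az,\qquad\|H\|_{op}\le CL^{1/2-1/s},\qquad\|W(z)\|_F=\|\Gamma^{1/2}Hz\|_2\le CL^{1/2-1/s}\|z\|_2.$$

Set

$$QX=X-\sum_lz_l(X)E_l+W(z(X)).$$

For $\|X\|_F=1$,

$$\|z(X)\|_2^2+\|QX\|_F^2=\|X+W(z(X))\|_F^2=1+O(L^{1/2-1/s}).$$

As $s<2$, (12) implies (7) for large $L$. Lemma 3.4 now provides $\mathcal A$ and $\Phi$ satisfying 1) and 2).

Each matrix $E_l-W(e_l)$ is annihilated by $Q$ and by $S+\phi$, so it lies in $\ker\hat{\mathcal A}$. Every measurement matrix $B$ of $D\hat{\mathcal A}$ consequently satisfies $z(B)=H^Ty(B)$. Since $q\le2$,

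$$\|z(B)\|_q\le d^{1/q-1/2}\|H\|_{op}\|y(B)\|_2\le CL^{1/q-1/s}\|y(B)\|_q.$$

Taking $q$-th powers and summing over the measurements gives

$$d\alpha^q\le\sum_l\|D\hat{\mathcal A}(E_l)\|_q^q\le CL^{1-q/s}\sum_j\|D\hat{\mathcal A}(Y_j)\|_q^q\le CL^{2-q/s}\beta^q.$$

Since $d\ge cL$ and $L\ge c\Lambda$, we obtain $\kappa_{q,r}(D\hat{\mathcal A})\ge c\Lambda^{1/s-1/q}$.

***Case $q=1$.*** Here $p<1$. Kolmogorov's inequality will make the perturbation small, and Hardy's inequality will obstruct every preconditioner.

Let $T$ be a large constant integer, and let $h$ be the largest integer with $3h^{2T}\le n/r$. When $n/r$ is large, $h$ exceeds any prescribed constant and $\log h\ge c\log(en/r)$. Put $J=h^2>4h$, and put $\theta_j=2\pi j/J$ for $j\in\mathbb Z_J$.

Since $h+2J\le n/r$, we can choose matrices $E_l$ for $1\le l\le h$ and $Y_j,Y_j'$ for $j\in\mathbb Z_J$ that are $r^{-1/2}$ times mutually disjoint coordinate projections of rank $r$. Define

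$$z_l(X)=\langle E_l,X\rangle,\qquad y_j(X)=\langle Y_j,X\rangle+i\langle Y_j',X\rangle,\qquad\hat y_l(X)=\sum_jy_j(X)e^{-il\theta_j}.$$

For $X\in\Sigma_R$,

$$\|z(X)\|_1+\|y(X)\|_1\le\|X\|_*/\sqrt r\le\sqrt k. \tag{13}$$

Let $V$ be the de la Vallée Poussin kernel with $\|V\|_1\le3$ whose Fourier coefficients are $1$ for $|l|\le h$ and $0$ for $|l|\ge2h$. For any matrix $X$, set

$$F_X(\theta)=\sum_jy_j(X)V(\theta-\theta_j)=\sum_l\hat V(l)\hat y_l(X)e^{il\theta},\qquad\text{so that}\quad\|F_X\|_1\le3\|y(X)\|_1. \tag{14}$$

Take $\Omega=\mathbb Z_J^T$, so that $|\Omega|\le n/r\le M$. For $a\in\mathbb C^h$, define

$$\mathcal T(a)(j_1,\dots,j_T)=\sqrt{\frac2T}\sum_{t=1}^T\operatorname{Re}\sum_{l=1}^ha_le^{il\theta_{j_t}}.$$

Set

$$S(X)=\mathcal T(z(X)),\qquad\phi(X)=\rho\,\mathcal T\big((\hat y_l(X))_{l=1}^h\big).$$

Let $\mathcal V$ consist of those matrices in the span of the $E_l,Y_j,Y_j'$ whose vector $y$ is a complex linear combination of the characters $\chi_l=(e^{il\theta_j})_j$ with $|l|\le2h$. Let $Q$ be the orthogonal projection onto $\mathcal V^\perp$.

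*Verification of (7).* For $X\in\Sigma_R$, Parseval's identity and (13) give

$$0\le1-\|z(X)\|_2^2-\|QX\|_F^2=\frac1J\sum_{|l|\le2h}|\hat y_l(X)|^2\le\frac{5k}h.$$

The variable $S(X)$ is a normalized sum of $T$ i.i.d. variables. Each has mean zero, variance $\|z(X)\|_2^2$, and absolute value at most $\sqrt{2k}$. Replace $S(X)$ by a Gaussian of the same variance. This leaves the moment in (7) unchanged for $u=2$. For $u\in\{p,1\}$, it changes that moment by at most $(C\sqrt{k/T})^u$, by (F5) and Jensen's inequality. Choosing first $T$ and then $h$ large gives (7).

*Verification of (8).* The polynomial $P(\theta)=\sum_{l=1}^h\hat y_l(X)e^{il\theta}$ is the difference between the projections of $F_X$ onto the frequencies $l\ge1$ and $l\ge h+1$. By (F6) and (14), $\|P\|_p\le C\|y(X)\|_1$. Also $|P'|\le h^2\|y(X)\|_1$, while the grid spacing is $2\pi/h^2$. Hence

$$\frac1J\sum_j|P(\theta_j)|^p\le\|P\|_p^p+(2\pi\|y(X)\|_1)^p\le Ck^{p/2}.$$

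Thus $|\phi(X)|_p^p\le C\rho^pT^{1-p/2}k^{p/2}$, and a small constant $\rho$ gives (8). Lemma 3.4 provides $\mathcal A$ and $\Phi$ satisfying 1) and 2).

*The obstruction.* By (9), $\ker\hat{\mathcal A}$ contains each $X\in\mathcal V$ with $z_l(X)+\rho\hat y_l(X)=0$ for $1\le l\le h$. In the coordinates $(z,y)$, it therefore contains

$$(0,\chi_l),\ (0,i\chi_l)\quad(-2h\le l\le0),\qquad\qquad\Big(e_l,-\frac{\chi_l}{\rho J}\Big)\quad(1\le l\le h).$$

Every measurement matrix $B$ of $D\hat{\mathcal A}$ is orthogonal to these matrices, which means that

$$\hat y_l(B)=0\quad(-2h\le l\le0),\qquad\qquad z_l(B)=\frac{\operatorname{Re}\hat y_l(B)}{\rho J}\quad(1\le l\le h).$$

So $F_B$ has no negative frequencies. Hardy's inequality and (14) give

$$\sum_{l=1}^h\frac{|\langle B,E_l\rangle|}{l+1}\le\frac{3\pi}{\rho J}\sum_j\big(|\langle B,Y_j\rangle|+|\langle B,Y_j'\rangle|\big).$$

All the matrices $E_l,Y_j,Y_j'$ lie in $\Sigma_r$. Summing over the measurements yields

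$$\alpha\sum_{l=1}^h\frac1{l+1}\le\frac{6\pi}\rho\,\beta.$$

Hence $\kappa_{1,r}(D\hat{\mathcal A})\ge c\log h\ge c\log(en/r)$. ∎

**Proof of Theorem 2.2.** Zero measurements can be given any positive weight, so we discard them. Normalize so that $\|\mathcal A\|_p^{(r)}=1$. For a strictly positive probability vector $w$, put

$$f_X(i)=w_i^{-1/p}\langle B_i,X\rangle,\qquad D=\operatorname{diag}\big(w_i^{1/q-1/p}\big).$$

Then

$$\|D\mathcal A(X)\|_q=\|f_X\|_{L_q(w)}\ge\|f_X\|_{L_p(w)}=\|\mathcal A(X)\|_p.$$

It therefore suffices to find $w$ with $\|f_X\|_{L_q(w)}\le C\Psi_{p,q}$ for all $X\in\Sigma_r$.

Suppose first that $p\ge1$, and take $w$ from Lemma 3.2. Then $\|f_X\|_{L_p(w)}\le1$ and $\|f_X\|_{L_2(w)}\le C\Lambda^{1/p-1/2}$. Hölder's inequality gives $\|f_X\|_{L_q(w)}\le C\Lambda^{1/p-1/q}$.

Now suppose that $p<1$, and let $w$ be the average of the vectors from Lemmas 3.2 and 3.3. Since $1-2/p<0$, (4) still gives $\|f_X\|_{L_2(w)}^2\le Cn/r$. This settles $q=2$.

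For $\lambda>0$, apply (5) with $t=(3K)^{1/p}/\lambda$. Since $v_i\le2w_i$, each index with $|f_X(i)|>\lambda$ contributes at least $Kw_i$ to the sum. Hence $w\{|f_X|>\lambda\}\le t$. Together with Chebyshev's inequality, this gives

$$w\{|f_X|>\lambda\}\le C\min\Big\{1,\ \frac1\lambda,\ \frac{n}{r\lambda^2}\Big\}.$$

Integrating against $q\lambda^{q-1}\,d\lambda$ bounds $\|f_X\|_{L_q(w)}^q$ by $C$ for $q<1$, by $C\log(en/r)$ for $q=1$, and by $C(n/r)^{q-1}$ for $1<q<2$. These are the required estimates. ∎

## 4. Conclusion

For real square matrices with $n\ge Cr$ and $M\ge Cnr$, we have found the order of the worst-case gap between restricted $p$- and $q$-isometry under linear preconditioning, for all $0<p<q\le2$. This has two consequences for the approach of [1].

First, its hypothesis is substantially weaker than the classical RIP. A perturbation that is small in its sense can force a classical restricted condition number of order $\sqrt{n/r}$ under every preconditioner, and no larger order is possible.

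Second, lowering the isometry exponent eventually stops helping. Passing from $1$ to a fixed $p<1$ gains a further factor of order $\log(en/r)$ in the worst case, whereas passing between two fixed exponents below $1$ gains at most a constant. We have not optimized the constants, so this last statement does not transfer particular numerical recovery thresholds from one exponent to another.
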